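# A Short Proof of Privacy for Noisy Count Publishing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Li constructed a noisy count matrix for publishing microdata. Their main theorem states that it provides both semantic $k$-anonymity and $(\epsilon,\delta)$-differential privacy, in the strong sense that the likelihood ratio is bounded except with probability $\delta$. We give a simpler, self-contained proof, for the same matrix and parameters, and for datasets that differ by adding or removing one record. The proof rests on one observation: if two closed intervals meet, the smaller of their right endpoints lies in both. We also show that the restriction on datasets is necessary. When a record is replaced instead, the algorithm satisfies $(2\epsilon,\delta)$-differential privacy, but not $(\epsilon,\delta)$-differential privacy if $0<\delta\le 1/4$.

## 1. INTRODUCTION

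A natural way to publish microdata is to perturb the number of copies of each tuple. Adding noise to every count gives differential privacy [4], but it fills the output with tuples that never occurred. Li and Li [10] avoid this by suppressing every tuple with fewer than $k$ copies, and releasing the others with a probability that grows with the count. Their main theorem [10, Theorem 5] gives two privacy guarantees for this algorithm.

Their proof, the only one we know of, is elementary but proceeds by cases. It uses a lemma on the release probabilities, computes ratios of adjacent matrix entries, and bounds these from above and below separately.

**Contributions & Organization.** This paper makes two contributions.

First, we prove the theorem without an auxiliary lemma and without computing ratios of entries. As in the original proof, neighboring datasets differ by the addition or removal of a record. We read each release probability as an endpoint of the intersection of two intervals. All the bounds on it, upper and lower, then follow at once.

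Second, we show what happens when a record is replaced. The guarantee holds with $2\epsilon$, and it fails with $\epsilon$ for $0<\delta\le1/4$. This result only delimits the theorem and is not used in its proof.

Section 2 recalls the privacy notions, and Section 3 contains the proof. Section 4 treats replacement. We discuss related work in Section 5 and conclude in Section 6.

## 2. EXISTING PRIVACY NOTIONS

Inputs and outputs are finite multisets of tuples, and each copy of a tuple is a *record*. For $y\ge 0$, we write
$$x\approx_a y \quad\text{if}\quad e^{-a}y\le x\le e^{a}y .$$
Such relations can be summed when they have the same subscript. When two of them are multiplied, the subscripts add. Both definitions below are those used in [10].

**DEFINITION 1 ($(\epsilon,\delta)$-DIFFERENTIAL PRIVACY).** *An algorithm $A$ is $(\epsilon,\delta)$-differentially private if, whenever $D_1$ is $D_0$ with one record added, the set of outputs $S$ that violate*
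$$\Pr[A(D_1)=S]\approx_\epsilon\Pr[A(D_0)=S]$$
*has probability at most $\delta$ under each of $A(D_0)$ and $A(D_1)$.*

The exceptional set may depend on $D_0$ and $D_1$. This definition implies the more common one, in which $\delta$ is an additive error.

**DEFINITION 2 (SEMANTIC $k$-ANONYMITY).** *An algorithm $A$ is semantically $k$-anonymous if, for every dataset $D$ and every record $t$ of $D$, the distribution of $A(D)$ is unchanged either*

1. *when $t$ is deleted, or*
2. *when $t$ is overwritten by any one of some $k-1$ other records of $D$.*

As in [10], the other records may have the same value as $t$.

## 3. NOISY COUNT PUBLISHING

### 3.1 The Noisy Count Matrix

Fix $\epsilon>0$, $0\le\delta\le1$ and an integer $k\ge1$, and let $r=e^{-\epsilon/2}$. The release probabilities are
$$
w_i=\begin{cases}
0 & \text{if } 0\le i<k,\\
\min\{1-e^{-\epsilon},\ \delta\} & \text{if } i=k,\\
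\min\{1-e^{-\epsilon}(1-w_{i-1}),\ e^{\epsilon/2}w_{i-1}\} & \text{if } i>k,
\end{cases}\tag{1}
$$
and the matrix is
$$
M(i,j)=\begin{cases}
1-w_i & \text{if } j=0,\\
\frac{1}{1+r}\,r^{i-k}\,w_i & \text{if } i\ge k \text{ and } j=k,\\
\frac{1-r}{1+r}\,r^{|i-j|}\,w_i & \text{if } i\ge k \text{ and } j>k,\\
0 & \text{otherwise.}
\end{cases}\tag{2}
$$
These are Equations (5) and (4) of [10]. The algorithm $A$ treats distinct tuples independently. Given $i$ copies of a tuple, it publishes $j$ copies with probability $M(i,j)$.

### 3.2 Privacy Analysis

**THEOREM 1 (LI AND LI).** *The algorithm $A$ is $(\epsilon,\delta)$-differentially private in the sense of Definition 1, and it is semantically $k$-anonymous.*

PROOF. **The noise.** Let $Z$ be the random integer with $\Pr[Z=z]=\frac{1-r}{1+r}r^{|z|}$, and let $g_i$ be the distribution of $\max\{k,\,i+Z\}$. For $i\ge k$ we have $\Pr[i+Z\le k]=r^{i-k}/(1+r)$, and for $i<k$ we have $w_i=0$. So (2) says that
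$$M(i,0)=1-w_i,\qquad M(i,j)=w_i\,g_i(j)\quad(j>0).$$
Shifting $Z$ by one changes each point probability by a factor $e^{\pm\epsilon/2}$. Hence $g_i(j)\approx_{\epsilon/2}g_{i-1}(j)$ for all $i\ge1$ and all $j$.

**The release probability.** Let $i\ge1$, and assume inductively that $w_{i-1}\in[0,1]$. Consider the closed intervals
$$
I=\{x: 1-x\approx_\epsilon 1-w_{i-1}\},\qquad
J=\begin{cases}\{x: x\approx_{\epsilon/2}w_{i-1}\} & \text{if } i\ne k,\\ [0,\delta] & \text{if } i=k.\end{cases}
$$
Both contain $w_{i-1}$, and by (1), $w_i$ is the smaller of their right endpoints. Hence $w_i\in I\cap J\subseteq[0,1]$. In particular, each row of $M$ is a probability distribution.

**Differential privacy.** Membership of $w_i$ in $I$ compares $M(i,0)$ with $M(i-1,0)$. For $i\ne k$, membership in $J$, multiplied by the relation for $g_i$, compares the remaining entries. Thus
$$M(i,j)\approx_\epsilon M(i-1,j)\qquad\text{unless } i=k \text{ and } j>0. \tag{3}$$
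Suppose that adding a record raises the count of $t$ from $i-1$ to $i$. By independence, the two probabilities of an output with $j$ copies of $t$ are $M(i-1,j)$ and $M(i,j)$ times a common factor. By (3), a violation requires that $i=k$ and that $t$ is published. This event has probability $w_{k-1}=0$ without the record, and $w_k\le\delta$ with it.

**Semantic $k$-anonymity.** A tuple with fewer than $k$ copies is never published, so deleting a copy has no effect. Otherwise, overwriting a copy by any of $k-1$ other copies leaves the dataset unchanged. □

## 4. REPLACEMENT DIFFERENTIAL PRIVACY

Li and Li also discuss *replacement differential privacy*, where $D_1$ in Definition 1 is obtained from $D_0$ by replacing one record. Their proof of Theorem 1 changes only one count, so it concerns addition and removal. The next result shows that the theorem has to be read in this way.

**THEOREM 2.** *The algorithm $A$ satisfies replacement $(2\epsilon,\delta)$-differential privacy. If $0<\delta\le1/4$ and there are at least two possible tuples, it does not satisfy replacement $(\epsilon,\delta)$-differential privacy.*

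PROOF. See the appendix. □

## 5. RELATED WORK

The closest work is [10]. The algorithm, Theorem 1 and the argument for semantic $k$-anonymity are taken from there. Li and Li also motivate the matrix as a release probability spread over a geometric distribution, although their proof works with the entries. Our simplification concerns the differential privacy claim. The interval step replaces their monotonicity lemma and their separate upper and lower estimates, and it treats the threshold row together with the others. We do not revisit their composition theorems for columnization.

The two-sided geometric mechanism, its clamped version and the shift argument are due to Ghosh et al. [6], following the Laplace mechanism of Dwork et al. [4].

Viewing a release probability as the largest value allowed by the privacy constraints is also a known idea. Desfontaines et al. [3] and Cohen et al. [2] derive optimal recurrences in this way. Harrison and Manurangsi [8, Theorem 14] define their probabilities by such a maximum, so that privacy holds by construction. Our interval step applies this viewpoint to (1), with tolerance $\epsilon$ for suppression and $\epsilon/2$ for release. Those papers study other mechanisms, under the additive definition or a Rényi variant, and their results do not directly give Theorem 1.

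Korolova et al. [9] and Götz et al. [7] publish counts that exceed a threshold after noise is added, and Balcer and Vadhan [1] give a modular analysis of that approach. In the algorithm studied here, the decision to release is independent of the noise. Finally, the crowd-blending privacy of Gehrke et al. [5] is closely related to Definition 2.

## 6. CONCLUSIONS AND FUTURE WORK

The privacy of Li and Li's matrix, under addition or removal of a record, follows from a shift of the noise and an intersection of two intervals. The geometric distribution enters only through the relation $g_i\approx_{\epsilon/2}g_{i-1}$. The same proof therefore covers any distributions on the positive integers with $g_i\approx_\beta g_{i-1}$ and $0\le\beta\le\epsilon$, provided that $e^{\epsilon/2}$ in (1) is replaced by $e^{\epsilon-\beta}$. We have not studied which choice of $\beta$ and $g_i$ gives the best utility.

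## APPENDIX

**Proof of Theorem 2.**

PROOF. Let distinct tuples $t,t'$ have counts $(a,b)$ in $D_0$ and $(a-1,b+1)$ in $D_1$. Let $(j,j')$ be their counts in the output.

Apply (3) to both tuples. The two output probabilities agree within a factor $e^{2\epsilon}$, unless $a=k$ and $j>0$, or $b+1=k$ and $j'>0$. Under $D_0$, the first event has probability at most $\delta$ and the second has probability zero. Under $D_1$ the roles are exchanged. This proves the first claim.

Now let $0<\delta\le1/4$, so that $0<w_k<1$. The map
$$w\mapsto\min\{1-e^{-\epsilon}(1-w),\ e^{\epsilon/2}w\}$$
is continuous and sends each $w\in(0,1)$ into $(w,1)$. Hence $w_k,w_{k+1},\dots$ increases strictly to $1$. Since $r<1$, we can choose $a>k$ with $w_a^2/(1+r)^2>1/4$. We can then choose $b\ge a$ with $w_{b+1}/w_b<w_a/w_{a-1}$.

Let $D_0$ consist of $a$ copies of $t$ and $b$ copies of $t'$. Under $D_0$, the event that $j\ge a$ and $k\le j'\le b$ has probability
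$$w_a\Pr[Z\ge0]\cdot w_b\Pr[Z\le0]=\frac{w_aw_b}{(1+r)^2}>\frac14\ge\delta .$$
By (2), every output in this event has likelihood ratio
$$\frac{M(a,j)}{M(a-1,j)}\cdot\frac{M(b,j')}{M(b+1,j')}=\frac{w_a}{r\,w_{a-1}}\cdot\frac{w_b}{r\,w_{b+1}}>r^{-2}=e^{\epsilon}.$$
This proves the second claim. □
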